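# Safety Margins of Barrier Lyapunov Synchronization around Closed Curves: Almost Exponential Loss on Trees and Size-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier Lyapunov controller of Hegde and Jain keeps $N$ unicycles in a tube around a closed curve. On graphs of bounded degree, its certified distance from the tube boundary is of order $e^{-CN}$. We show that this dependence on $N$ is almost optimal. For every smooth simple closed curve and every $\varepsilon>0$, there are a tube width, gains and a family of bounded-degree trees for which the distance falls below $\exp(-cN^{1-\varepsilon})$. The initial distance is bounded below independently of $N$, and the turn-rates respect any prescribed limit above the maximum curvature. Conversely, suppose that the tube radius is less than the least radius of curvature and that saturation is inactive. We then obtain a margin independent of $N$ on rings with links of bounded range, and on all graphs for which coupling gain times maximum degree $\Delta$ is below an explicit geometric threshold. On circles, this threshold is sharp up to replacing $\Delta$ by $\Delta-2$.

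## I. Introduction

A vehicle that is certified never to touch a boundary is safe in practice only if it keeps some distance from it. This matters especially for controllers built from a Barrier Lyapunov Function (BLF) [1], because their feedback is singular on the boundary. In a network, one would like the distance to be independent of the number of vehicles.

Jain and Ghose [2] used logarithmic BLFs to confine collective circular motion. Hegde and Jain [3], [4] extended the design to convex and non-convex polar curves, using the curve-phases of [5]. Their post-design analysis [3, Theorems 4 and 5] bounds the barrier term of each agent by the initial Lyapunov function of the whole network. The resulting margin is exponentially small in $N$. It looks very conservative, since each agent dissipates energy and has only a few neighbors. To approach the bound, the network would have to deliver much of its energy to one agent.

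Estimates that are uniform in $N$ are the subject of string stability [6] and scalable input-to-state stability [7]. Graph barrier functions [8] certify safety for networks of any size. These works do not estimate the margin of the controller in [3]. We know of no earlier improvement of its dependence on $N$, and of no example limiting such an improvement.

Three ideas below have precedents. Changing a phase by flying an offset orbit is the basis of [9]. Local energy balances with flux controlled by dissipation are studied by Gallay and Slijepčević [10], whose flux estimates assume the kind of uniform energy bound that is in question here. The weak effective coupling between an energetic rotor and its quiet neighbors is known for rotor chains [11].

*Contributions:* We assume that the tube radius is less than the least radius of curvature, and that the initial margin is bounded below independently of $N$.

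1. For every smooth simple closed curve and every $\varepsilon>0$, we construct solutions with margin at most $\exp(-cN^{1-\varepsilon})$ on trees of bounded degree (Theorem 3). The degree, tube width and gains depend on $\varepsilon$ but not on $N$. Thus the exponent of $N$ in [3, Theorem 4] cannot be lowered.
2. We prove a margin independent of $N$ when $|K|\Delta<W_*$, where $K$ is the coupling gain and $W_*$ is given by the bending energy of the tube boundary. On rings with links of bounded range, no gain condition is needed (Theorem 1).
3. On a circle, attractive coupling with $|K|(\Delta-2)>W_*$ already allows a margin of at most $\exp(-cN^\alpha)$, with $\alpha>0$ explicit. This happens even when all agents start exactly on the circle (Theorem 2).

The results concern the unsaturated law. They also hold for the saturated law when its limit exceeds an explicit bound independent of $N$.

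*Paper Structure:* Section II recalls the controller and the known bound. Section III studies an agent near the boundary. Section IV proves the size-independent bounds, and Section V constructs the examples. Section VI lists what remains open.

## II. System Description and Background Results

### A. Preliminaries

We identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\Re(\bar zw)$. Let $\mathcal C$ be a smooth, positively oriented, simple closed curve, not necessarily polar. Units are chosen so that its perimeter is $2\pi$.

Let $\rho(\psi)$, $\psi\in\mathbb R$, be its arc-length parametrization, with $\rho'=e^{i\mu}$ and curvature $\kappa=\mu'$. By Hopf's Umlaufsatz, $\int_0^{2\pi}\kappa=2\pi$, so $\bar\kappa:=\max|\kappa|\ge1$. The tube $\mathcal B_\delta$ is the set of points at distance less than $\delta$ from $\mathcal C$.

**Assumption 1.** Throughout, $0<\delta\bar\kappa<1$.

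The interaction graph is undirected. It has $N$ vertices, neighbor sets $\mathcal N_k$, and degrees at most $\Delta$.

We use two classical facts. By Brouwer's theorem, a continuous map of a closed cube into itself has a fixed point. By Poincaré–Bendixson theory, a smooth vector field on an open disc has a zero if some forward orbit stays in a compact subset of the disc.

### B. System Model

Agent $k$ has position $r_k$, heading $\theta_k$, curve-phase $\psi_k$ and error $e_k=r_k-\rho(\psi_k)$. In our units, the closed loop of [3] is

$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=u_k=\kappa(\psi_k)(1+\zeta_k),\qquad \dot\psi_k=1+\zeta_k,\tag{1}$$

$$\zeta_k=K_{\mathcal C}\frac{\langle e_k,e^{i\theta_k}\rangle}{\delta^2-|e_k|^2}-K\sum_{j\in\mathcal N_k}\sin(\psi_j-\psi_k).\tag{2}$$

Here $K_{\mathcal C}>0$. Synchronization uses $K<0$, and balancing uses $K>0$. As in [3], initial states satisfy $|e_k(0)|<\delta$ and $\theta_k(0)=\mu(\psi_k(0))$. Hence $\theta_k=\mu(\psi_k)$ at all times.

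The saturated law of [3] clips $u_k$ at $\pm u_{\max}$. Any solution of (1)–(2) with $|u_k|\le u_{\max}$ therefore also solves the saturated system.

### C. The Barrier Lyapunov Bound

**Definition 1.** Let $D_k=1-|e_k|^2/\delta^2$. The *margin* of a solution is $D_{\min}=\inf_{k,\,t\ge0}D_k(t)$. Its *initial margin* is $D_{\rm init}=\min_kD_k(0)$.

Theorems 4 and 5 of [3] state that $D_{\min}\ge\exp(-2\mathcal V(0)/K_{\mathcal C})$, where $\mathcal V$ is the composite Lyapunov function. They cover connected graphs when $K<0$ and connected circulant graphs when $K>0$. The barrier part of $\mathcal V$ is $\frac12K_{\mathcal C}\sum_k\ln(1/D_k)$, and its phase part is at most $|K|\Delta N$. Thus

$$\ln\frac1{D_{\min}}\le N\left(\ln\frac1{D_{\rm init}}+\frac{2|K|\Delta}{K_{\mathcal C}}\right).\tag{3}$$

We ask how far the factor $N$ can be reduced.

## III. Error Dynamics and Motion near the Boundary

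### A. Error Dynamics

Put $g=K_{\mathcal C}/\delta^2$, $\nu=|K|/\delta$ and $F=\nu\Delta$. Write $e_k=\delta(x_k+iy_k)e^{i\theta_k}$, and define

$$q_k=\frac{x_k}{D_k},\quad f_k=-\frac K\delta\sum_{j\in\mathcal N_k}\sin(\psi_j-\psi_k),\quad v_k=\frac{\zeta_k}\delta=gq_k+f_k,\quad E_k=\frac g2\ln\frac1{D_k}.$$

We call $f_k$ the *force* on agent $k$ and $E_k$ its *barrier energy*. Note that $|f_k|\le F$.

From (1), $\dot e_k=-\zeta_ke^{i\theta_k}$. Dropping the index, we obtain

$$\dot\psi=1+\delta v,\qquad \dot x=-v+uy,\qquad \dot y=-ux,\qquad \dot D=2xv,\tag{4}$$

and consequently

$$\dot E=fv-v^2,\qquad D\dot q=\kappa y-(1-\delta\kappa y+2xq)v.\tag{5}$$

**Lemma 1.** Let $\bar v=\bar\kappa/(1-\delta\bar\kappa)$. Choose $Q\ge(\bar v+F)/g$ with $Q\ge|q_k(0)|$ for all $k$, and put $V=gQ+F$. Then the solution exists for all $t\ge0$, and

$$|q_k|\le Q,\quad |v_k|\le V,\quad |\dot f_k|\le2\delta FV,\quad 1-|y_k|\le(1+Q)D_k.$$

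In particular, $|u_k|\le\bar\kappa(1+\delta V)$. If all $x_k(0)=0$, then

$$|u_k|\le\bar\kappa\left(\frac1{1-\delta\bar\kappa}+2|K|\Delta\right).\tag{6}$$

*Proof.* Since $\dot E\le F^2/4$, no $D_k$ vanishes in finite time.

If $q>Q$, then $v>\bar v$. As $xq\ge0$, (5) gives $D\dot q\le\bar\kappa-(1-\delta\bar\kappa)v<0$. The case $q<-Q$ is symmetric. Hence $|q|\le Q$, and the bounds on $v$, $\dot f$ and $u$ follow.

Next, $1-|y|\le1-y^2=D+x^2\le D+|x|\le(1+Q)D$. For (6), take $Q=(\bar v+F)/g$. ∎

**Remark 1.** Suppose that the parallel curves $\rho\pm i\delta\rho'$ lie in $\partial\mathcal B_\delta$. This holds for the circle, and for every $\mathcal C$ when $\delta$ is small. Then Lemma 1 gives

$$\tfrac12\delta D_k\le\operatorname{dist}(r_k,\partial\mathcal B_\delta)\le(1+2Q)\delta D_k.$$

So $D_k$ measures the actual distance to the boundary, up to factors independent of $N$.

### B. Motion near the Boundary

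An agent with small $D$ follows the inner boundary ($\sigma=1$) or the outer boundary ($\sigma=-1$). Its phase velocity is then almost independent of the force on it. To state this, define

$$\omega_\sigma=\frac{\sigma\kappa}{1-\sigma\delta\kappa},\qquad \langle h\rangle_\sigma=\frac1{2\pi(1-\sigma\delta)}\int_0^{2\pi}h\,(1-\sigma\delta\kappa)\,d\psi .$$

**Lemma 2.** Suppose that an agent has $D<1/(1+Q)$ on $I=[t',t'']$. Then $\sigma=\operatorname{sgn}y$ is constant on $I$, and

$$Z:=\int_I|v-\omega_\sigma(\psi)|\,dt\le B\left(D(t')+\int_ID\,dt\right),\tag{7}$$

where $B$ depends only on $\mathcal C,\delta,g,F,Q$. Moreover, every continuous $2\pi$-periodic function $h$ satisfies

$$\left|\int_Ih(\psi)\,dt-\langle h\rangle_\sigma|I|\right|\le8\pi(1+Z)\max|h|.\tag{8}$$

*Proof.* By Lemma 1, $y\ne0$ on $I$, $y=\sigma+O(D)$ and $x=O(D)$. Put $z=v-\omega_\sigma(\psi)$. The derivatives of $f$ and $\omega_\sigma(\psi)$ are bounded, so (4) and (5) give

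$$\frac d{dt}(Dz)=-g(1-\sigma\delta\kappa)z+O(D).$$

Thus $\frac d{dt}|Dz|\le-g(1-\delta\bar\kappa)|z|+O(D)$ almost everywhere. Integration proves (7).

For (8), multiply the identity

$$1=(1-\sigma\delta\kappa)\dot\psi-\delta(1-\sigma\delta\kappa)z$$

by $h-\langle h\rangle_\sigma$ and integrate over $I$. The first term on the right integrates to zero over each full lap, so it contributes at most $8\pi\max|h|$. The second contributes at most $4Z\max|h|$. ∎

By (5), such an agent stores in $E$ whatever part of the work $\int fv$ it does not dissipate. It behaves like a flywheel with a speed limit.

## IV. Size-Independent Bounds on the Margin

Define

$$W_*=\delta\,\min_{\sigma=\pm1}\ \frac{\int_0^{2\pi}\kappa^2(1-\sigma\delta\kappa)^{-1}\,d\psi}{\int_0^{2\pi}|\kappa|\,d\psi}.$$

The numerator is the bending energy, or total squared curvature, of the parallel curve $\rho+i\sigma\delta\rho'$. For the unit circle, $W_*=\delta/(1+\delta)$.

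**Theorem 1.** Fix $\mathcal C$, $\delta$, $K_{\mathcal C}>0$, $K\in\mathbb R$ and $d_0>0$. In each of the following cases there is $c>0$, independent of $N$ and of the graph, such that every solution of (1)–(2) with $D_{\rm init}\ge d_0$ has $D_{\min}\ge c$.

i) The degrees are at most a fixed $\Delta$, and $|K|\Delta<W_*$.

ii) The vertex set is $\mathbb Z_N$, and neighbors are at cyclic distance at most a fixed $\ell$.

*Proof.* Since $|q_k(0)|\le1/d_0$, the constants in Lemmas 1 and 2 are independent of $N$.

i) By the definition of $W_*$, there is $a>0$ with $\langle F|\omega_\sigma|-\omega_\sigma^2\rangle_\sigma\le-a$ for both signs $\sigma$. Take $d<\min\{d_0,1/(1+Q)\}$. On an interval $I=[t',t'']$ where $D_k\le d$, equations (5), (7) and (8) give

$$E_k(t'')-E_k(t')\le-a|I|+B'(1+d|I|),$$

with $B'$ independent of $d$. Choose also $d\le a/B'$. Every excursion into $\{D_k<d\}$ starts at $D_k=d$. Therefore $E_k\le\frac g2\ln(1/d)+B'$ at all times.

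ii) We localize the energy, in the spirit of [10]. Put $f_{kj}=-(K/\delta)\sin(\psi_j-\psi_k)$ and

$$\tilde E_k=E_k+\frac1{2\delta^2}\sum_{j\in\mathcal N_k}\bigl(|K|+K\cos(\psi_j-\psi_k)\bigr).$$

Then $\tilde E_k-E_k$ is nonnegative and bounded, and

$$\frac d{dt}\tilde E_k=-v_k^2+\frac12\sum_{j\in\mathcal N_k}f_{kj}(v_j+v_k).$$

For a vertex $o$ and an integer $p\ge3\ell$, let $w_k=e^{-3|k-o|/p}$, using cyclic distance. Set $\mathcal F_o=\sum_kw_k\tilde E_k$. Since $f_{kj}=-f_{jk}$ and $\sum_kw_k=O(p)$,

$$\dot{\mathcal F}_o\le-\sum_kw_kv_k^2+\frac{B_1}p\sum_kw_k|v_k|\le-\frac12\sum_kw_kv_k^2+\frac{B_2}p,\tag{9}$$

where $B_1,B_2$ are independent of $p$ and $N$.

We have $\langle\omega_\sigma^2\rangle_\sigma>0$, and $\dot E_k$ is bounded. Lemma 2 therefore provides constants $L,E_*$ such that $E_k(t)\ge E_*$ implies $\int_t^{t+L}v_k^2\ge1$. Fix $p$ with $B_2L/p\le e^{-3}/2$. Then no $\mathcal F_o$ rises by more than $1$ within time $L$.

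Let $M(t)=\max_o\mathcal F_o(t)$, and consider any $o$ with $\mathcal F_o(t)\ge M(t)-1$. The terms with $|k-o|>p$ contribute at most

$$e^{-3}(\mathcal F_{o+p}+\mathcal F_{o-p})\le M(t)/2$$

to $\mathcal F_o(t)$. Hence, if $M(t)$ exceeds a suitable constant $M_*$, some $k$ with $|k-o|\le p$ has $E_k(t)\ge E_*$. For this $k$ we have $w_k\ge e^{-3}$, so (9) gives $\mathcal F_o(t+L)\le\mathcal F_o(t)$.

It follows that $M(t+L)\le\max\{M(t),M_*+1\}$. Finally, $M(0)$ is bounded independently of $N$, and $E_k\le M$. ∎

## V. Loss of Margin on Trees

From now on $K<0$, and the graph is the complete $b$-ary tree $\mathcal T_{b,n}$ of height $n$. Thus $\Delta=b+1$ and $N\le2b^n$. The leaves form level $0$, and the root is level $n$.

All agents of one level are given the same initial state, so their states agree at all times. Subscripts now denote levels. Define the lags $\varphi_j=\psi_{j-1}-\psi_j$ for $1\le j\le n$, and set $\varphi_0=\varphi_{n+1}=0$. Then

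$$f_j=\nu b\sin\varphi_j-\nu\sin\varphi_{j+1},\qquad \dot\varphi_j=\delta(v_{j-1}-v_j)\quad(1\le j\le n),\tag{10}$$

and the formula for $f_j$ also holds at $j=0$.

In both constructions, a level charges its parent while both follow the boundary. The parent then stays at the boundary longer, by a constant factor, and charges the next level for that longer time.

### A. The Gain Threshold on a Circle

**Theorem 2.** Let $\mathcal C$ be the unit circle, $0<\delta<1$, $K_{\mathcal C}>0$, $K<0$ and $\Delta=b+1\ge3$. Suppose that $|K|(\Delta-2)>W_*$, and let

$$0<\alpha<\log_b\frac{2b|K|}{(b+1)|K|+W_*}.$$

There is $c>0$ such that, for all large $n$, some solution of (1)–(2) on $\mathcal T_{b,n}$ has all $e_k(0)=0$, satisfies (6), and has $D_{\min}\le\exp(-cN^\alpha)$.

*Proof.* Put

$$\omega=\frac1{1+\delta},\qquad \beta_+=(b-1)\nu-\omega>0,\qquad \beta_-=(b+1)\nu+\omega.$$

Then $\lambda=b^\alpha$ satisfies $1<\lambda<1+\beta_+/\beta_-$. Fix $\epsilon>0$ so small that

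$$\omega\left[\frac{\beta_++\beta_--3\epsilon F}{\lambda}-\beta_-\right]\ge\epsilon,\tag{11}$$

and then fix a large constant $A$.

Start with $e_j(0)=0$ and $\sin\varphi_j(0)=-(1-b^{j-n-1})$ for $1\le j\le n$. By (10), every level $j\ge1$ initially feels the same force $f=-(b-1)\nu$.

*Step 1: reaching the boundary.* Consider one agent that starts with zero error and is driven by this constant force. Lemmas 1 and 2 apply to it. Its coordinates $(x,y)$ obey an autonomous system in the open unit disc.

At an equilibrium, $ux=0$ and $v=uy$, where $u=1+\delta v$. These equations exclude $u=0$. Hence $x=0$ and $f=y/(1-\delta y)>-\omega$, which contradicts $\beta_+>0$. By Poincaré–Bendixson theory, $E$ is unbounded.

Since $f\omega_1-\omega_1^2<0$, the argument for Theorem 1 i) bounds $E$ on excursions near the inner boundary. So there is a time $t_0$ with $E(t_0)>2A$ and $y(t_0)<0$.

Let $X=(x,y,\psi-\psi(0))$ for this agent. Define $X_j$ likewise for level $j$, and put $d_m=\max_{j\ge m}|X_j-X|$. On $[0,t_0]$ all barrier energies are at most $F^2t_0/4$, so the dynamics are Lipschitz uniformly in $n$. Thus there is $B$, independent of $n$, with

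$$d_0\le B,\qquad d_m(t)\le B\int_0^td_{m-1}\quad(m\ge1).$$

Therefore $d_m(t_0)\le B(Bt_0)^m/m!$. For some $m$ independent of $n$, we obtain $E_j(t_0)\ge2A$ and $y_j(t_0)<0$ for all $j\ge m$. We also obtain $|\varphi_j(t_0)-\varphi_j(0)|\le\epsilon$ for all $j>m$.

*Step 2: the cascade.* Measure time from $t_0$. We claim that

$$E_j(t)>A+\epsilon t\qquad\text{for }0\le t\le\lambda^{j-m},\quad m\le j\le n.\tag{12}$$

For $j=m$ this holds when $A$ is large, because $\dot E_m$ is bounded. Suppose that (12) first fails at time $t^*$, at a level $j>m$.

For $A$ large, (7) gives $\int|v_i+\omega|\le\epsilon$ over $[0,\min\{t^*,\lambda^{i-m}\}]$, for every $i\ge m$. Put $t'=\min\{t^*,\lambda^{j-1-m}\}$, so that $t'\ge t^*/\lambda$.

On $[0,t']$, the lags $\varphi_j$ and $\varphi_{j+1}$ stay within $3\epsilon$ of their original values. Hence $|f_j-f|\le3\epsilon F$ there. On $[t',t^*]$ we use only $|f_j|\le F$. By (5) and (11),

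$$E_j(t^*)\ge2A-B'\epsilon+\omega(\beta_+-3\epsilon F)t'-\omega\beta_-(t^*-t')\ge2A-B'\epsilon+\epsilon t^*,$$

where $B'=F+V+\omega$. This is a contradiction if $A>B'\epsilon$.

At the root, (12) gives $\sup_tE_n\ge\epsilon\lambda^{n-m}\ge\epsilon\lambda^{-m}(N/2)^\alpha$. Since $D_n=e^{-2E_n/g}$, the theorem follows. ∎

### B. Almost Exponential Loss on Every Curve

The proof above allows an exhausted level to drain its parent at the largest possible rate. The exponent can be brought close to $1$ by making each exhausted level come almost to rest relative to the levels below it.

**Theorem 3.** Let $\mathcal C$ be any smooth simple closed curve, and let $g>0$, $\varepsilon\in(0,1)$ and $u_{\max}>\bar\kappa$. There are $\nu>0$ and an integer $b$ such that the following holds for every sufficiently small $\delta$, with gains $K_{\mathcal C}=g\delta^2$ and $K=-\nu\delta$.

There are $c,d_0>0$ such that, for every $n\ge3$, some solution on $\mathcal T_{b,n}$ satisfies

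$$D_{\rm init}\ge d_0,\qquad \sup_{k,t}|u_k(t)|\le u_{\max},\qquad D_{\min}\le\exp(-cN^{1-\varepsilon}).$$

The proof needs three lemmas and the following conventions.

- Constants written $C$ or $O(\cdot)$ depend only on $\mathcal C$ and $g$.
- We first choose $\eta\le1/50$ and $\nu\le1/4$ small, then $b$ large, then $\delta$ small.
- Constants $B$ may also depend on $\eta,\nu,b,\delta$. They do not depend on $n$, the level, the time or the initial state. We write $\pm B$ for a term of modulus at most $B$.

All initial states will have $x_j(0)=0$, so Lemma 1 applies with $V=\bar v+2F\le Cb$. We may assume that $\delta\bar\kappa\le\frac12$, $\delta V\le\frac12$, $\delta b\le1$ and $|\dot f_j|\le g$.

If $|v_j|\ge2(\bar\kappa+2)$, then (5) gives $\frac d{dt}|v_j|\le-g$. Hence $|v_j(t)|\le C$ for $t\ge B$, and every interval $I$ satisfies

$$\int_I(|v_j|+v_j^2)\le C|I|+B.\tag{13}$$

Put $H=\nu b/\delta$. The energy and the dissipation of a subtree rooted at level $j$ are

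$$\mathcal U_j=\sum_{m=0}^jb^{j-m}\bigl[E_m+H(1-\cos\varphi_m)\bigr],\qquad \mathcal R_j=\sum_{m=0}^jb^{j-m}v_m^2.$$

By (5) and (10), the work of the internal forces cancels, and

$$\dot{\mathcal U}_j=-\mathcal R_j-\nu v_j\sin\varphi_{j+1}\le\tfrac12(\nu^2-\mathcal R_j).\tag{14}$$

Using $\sqrt{\mathcal R_j}\le\mathcal R_j/(2\nu)+\nu/2$ and $\mathcal U_j\ge0$, we deduce

$$\int_{t'}^{t''}\sqrt{\mathcal R_j}\,dt\le\nu(t''-t')+\frac{\mathcal U_j(t')}\nu.\tag{15}$$

A *window* is a time interval $J$ of length $4\pi$. It is *calm* for level $j$ if $\int_J\mathcal R_j\le8\pi\nu^2$.

**Lemma 3.** Let $j\ge1$.

i) Over a window $J$ that is not calm, $\mathcal U_j$ drops by at least $2\pi\nu^2$. It also drops by at least $\frac\nu{4\delta}\int_J|\dot\varphi_j|$.

ii) Throughout a calm window,

$$\sum_{m=0}^jb^{j-m}\bigl(E_m+\nu^2b^2\sin^2\varphi_m\bigr)\le C\nu^2.\tag{16}$$

*Proof.* i) Let $R=\int_J\mathcal R_j>8\pi\nu^2$. By (14), the drop is at least $R/4$. By the Cauchy–Schwarz inequality, $\int_J|\dot\varphi_j|\le\delta\sqrt{8\pi R}\le\delta R/\nu$.

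ii) Put $a_m=\int_J|v_m|$ and $o_m=\int_J|\dot f_m|$, with $a_{-1}=a_{n+1}=0$. Use the norm $\|a\|^2=\sum_{m=0}^jb^{j-m}a_m^2$.

Calmness gives $\|a\|\le C\nu$. Also $o_m\le\delta F(a_{m-1}+a_m+a_{m+1})$ and $a_{j+1}\le4\pi V$. Hence $\|o\|\le C\delta b^2\le\nu$.

Fix $m\le j$ and $t_0\in J$. Let $\xi=e_m/\delta$, so that $|\dot\xi|=|v_m|$. Choose $\sigma=\pm1$ with $\sigma f_m(t_0)\ge0$.

Since $\frac12\le\dot\psi_m\le\frac32$, the heading takes every direction during $J$ and turns at rate at most $\frac32\bar\kappa$. It therefore spends time at least $1/\bar\kappa$ within angle $\pi/3$ of any given direction. Applying this to the direction of $\sigma\xi(t_0)$, we find a set of times of measure at least $1/\bar\kappa$ on which

$$\sigma x_m\ge\tfrac12|\xi(t_0)|-a_m.$$

If the right side is positive, then $\sigma v_m\ge g(\frac12|\xi(t_0)|-a_m)-o_m$ on this set, and we integrate over it. In either case,

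$$|\xi(t_0)|\le C(a_m+o_m)\le C\nu.$$

As $t_0$ is arbitrary and $\nu$ is small, $D_m\ge\frac12$ on $J$. Hence $E_m\le g|\xi|^2$ and $|f_m|\le|v_m|+2g|\xi|$. Averaging the latter over $J$, and using that $f_m$ varies by at most $o_m$, gives $|f_m|\le C(a_m+o_m)$ throughout $J$.

This bounds the first part of (16) and shows that $\|f\|\le C\nu$. Finally, $P_m=\nu b\sin\varphi_m$ satisfies $P_m=f_m+P_{m+1}/b$ and $|P_{j+1}|\le\nu b$. Thus

$$\|P\|\le\|f\|+b^{-1/2}\|P\|+\nu,$$

and so $\|P\|\le C\nu$. ∎

Consider a calm window on which $\cos\varphi_m>0$ for all $m<j$. We have $1-|\cos\varphi|\le\sin^2\varphi$ and $\nu^2\le H/b^2$. By (16), there is $C_1\ge2\pi$, depending only on $\mathcal C$ and $g$, such that with $\Theta=C_1H/b^2$ the window is of one of two types:

- *low:* $\cos\varphi_j>0$ and $\mathcal U_j\le\Theta$ throughout;
- *high:* $\cos\varphi_j<0$ and $|\mathcal U_j-2H|\le\Theta$ throughout.

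We say that level $j$ has *settled by time* $t$ if $\mathcal U_j(t')\le\Theta$ for some $t'\le t$.

**Lemma 4.**

i) If level $j$ has settled by time $t$, then $\mathcal U_j\le2\Theta$ on $[t,\infty)$. On that interval, each $\varphi_m$ with $m\le j$ stays within $O(1/b)$ of a fixed multiple of $2\pi$.

ii) Suppose that level $j-1$ has settled by time $\tau$, that $t-\tau\ge2\mathcal U_j(\tau)/\nu^2+12\pi$, and that $\cos\varphi_j(t)=1$. Then level $j$ settles by time $t+B$.

*Proof.* i) Take a window that starts with $\mathcal U_j\le\Theta$. By (14), $\mathcal U_j\le\Theta+2\pi\nu^2\le2\Theta$ on it. Thus $1-\cos\varphi_m\le2C_1/b^2<1$ for all $m\le j$.

If the window is calm, it is low. Otherwise $\mathcal U_j$ drops over it. Either way it ends with $\mathcal U_j\le\Theta$, and we iterate.

ii) Consider the windows in $[\tau,\infty)$ whose endpoints lie in $t+4\pi\mathbb Z$. The first starts with $\mathcal U_j\le\mathcal U_j(\tau)+2\pi\nu^2$. Some window before $t$ is calm, since otherwise Lemma 3 i) would make $\mathcal U_j$ negative. Let $J^-$ be the last such window.

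By i), every calm window under consideration is low or high. In particular, $\mathcal U_j\le3H$ on $J^-$. So the next calm window $J^+$ starts in $[t,t+6H/\nu^2]$.

Suppose that both are high. Between them, $\mathcal U_j$ drops by at most $2\Theta$. However, $\varphi_j$ has variation at least $\pi$ there, because $\cos\varphi_j(t)=1$. By Lemma 3 i), the drop is at least $\pi\nu/(4\delta)=\pi H/(4b)$, which exceeds $2\Theta$ for large $b$. Hence one of the two windows is low. ∎

By (7), we can fix $A$, depending on the same data as $B$, with the following property. If $E_j(t)\ge A+\sqrt t$ on $[0,\tau]$, then Lemma 2 applies on $[0,\tau]$ and gives $Z\le1$.

For a level that starts with $y_j>0$ and $E_j>A$, define its *release time*

$$\tau_j=\inf\{t\ge0:\ E_j(t)\le A+\sqrt t\}.$$

Let $\gamma=\frac1{2\pi}\int_0^{2\pi}\kappa^2\ge1$. Applying (8) to $\omega_1$ and $\omega_1^2$ shows that every bounded interval $I\subset[0,\tau_j]$ satisfies

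$$\int_Iv_j=\frac{|I|}{1-\delta}+O(1),\qquad \int_Iv_j^2=(\gamma+O(\delta))|I|\pm B.\tag{17}$$

The next lemma shows that a level whose children have settled loses energy at a rate independent of $b$.

**Lemma 5.** Let $j\ge3$ be such a level, and suppose that level $j-1$ has settled by time $T$. Then

$$\left|\int_T^tv_{j-1}\right|\le\frac\nu b(t-T)+B\qquad(t\ge T).\tag{18}$$

For $T\le t\le\tau_j$,

$$\frac\gamma2(t-T)-B\le E_j(T)-E_j(t)\le2\gamma(t-T)+B.\tag{19}$$

*Proof.* Since $b|v_{j-3}|\le\sqrt{\mathcal R_{j-1}}$, (15) gives

$$b\int_T^t|v_{j-3}|\le\nu(t-T)+B.$$

By Lemma 4 i), $\psi_{j-3}-\psi_{j-1}$ stays within $O(1/b)$ of a fixed multiple of $2\pi$. These two facts prove (18).

Put $\chi=\psi_{j-3}-\psi_j$. Then $f_j=\nu b\sin\chi+O(\nu)$ and $v_j=v_{j-3}-\dot\chi/\delta$. Using (13), we obtain

$$\int_T^tf_jv_j=H\bigl[\cos\chi\bigr]_T^t+\nu b\int_T^tv_{j-3}\sin\chi+O(\nu)\int_T^t|v_j|=O(\nu)(t-T)\pm B.$$

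Since $\nu$ and $\delta$ are small, (19) follows from (5) and (17). ∎

One obstacle remains. A released level might linger near $\varphi_j=\pi$ instead of settling. We exclude this at all levels at once by choosing the initial state through a fixed point. The device is the one used to derive the Poincaré–Miranda theorem from Brouwer's theorem.

*Proof of Theorem 3.* Put $\lambda=\nu b/(5\gamma)$ and $t_j=\lambda^{j-2}t_2$ for $j\ge2$. The time $t_2$ is chosen last. It is large compared with $A$ and all constants $B$, and it is independent of $n$.

*Step 1: the initial state.* For $p=(p_3,\dots,p_n)\in[\eta,1]^{n-2}$, define an initial state with $\psi_0=0$ as follows.

- Levels $0,1,2$ start on the curve, and $\varphi_1=\varphi_2=\varphi_3=0$.
- Every level $j\ge3$ starts with $x_j=0$ and $y_j>0$.
- Level $3$ has $E_3(0)=\nu bp_3t_2$.
- Every level $j\ge4$ has $E_j(0)=t_2$ and $\varphi_j(0)=\arcsin p_j$.

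Then $D_{\rm init}\ge d_0:=e^{-2\nu bt_2/g}$, and level $2$ has settled by time $0$.

Define the continuous functions

$$G_j(p)=-\varphi_j(t_j)-2\pi\left\lfloor\frac{\delta(1-\eta^2)t_j}{2\pi}\right\rfloor,\qquad3\le j\le n.$$

Let $\Pi$ be the coordinatewise projection onto $[\eta,1]^{n-2}$. By Brouwer's theorem, $p\mapsto\Pi(p-G(p))$ has a fixed point, which we use from now on. It satisfies

$$G_j>0\ \Rightarrow\ p_j=\eta,\qquad G_j<0\ \Rightarrow\ p_j=1.\tag{20}$$

We prove by induction on $j=3,\dots,n$ that

$$\tau_j\ge(1-2\eta^2)t_j\quad\text{and level $j$ settles by time }(1+\eta^2)t_j.\tag{21}$$

If $j=3$, put $T=0$. If $j\ge4$, assume (21) for $j-1$ and put $T=(1+\eta^2)t_{j-1}$. In both cases level $j-1$ has settled by time $T$, and $T\le2t_j/\lambda$.

*Step 2: charging.* We claim that

$$T\le\tau_j,\qquad \tfrac12\nu bp_jt_{j-1}\le E_j(T)\le2\nu bp_jt_{j-1}.\tag{22}$$

For $j=3$ this holds by construction.

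Let $j\ge4$ and $t\le\min\{\tau_{j-1},\tau_j\}$. By (10) and (17), $\varphi_j(t)=\varphi_j(0)+O(\delta)$, so $f_j=\nu bp_j+O(1)$. Then (5), (13) and (17) yield

$$E_j(t)=t_2+\nu bp_jt+O(t)\pm B.$$

This exceeds $A+\sqrt t$, so $\tau_j\ge\tau_{j-1}$.

If $\tau_{j-1}<t\le T$, the induction hypothesis gives $t-\tau_{j-1}\le3\eta^2t$. By (5) and (13), $E_j$ changes by at most $C\nu b\eta^2t+B$ over $[\tau_{j-1},t]$. Thus, for all $t\le T$,

$$E_j(t)=t_2+\nu bt\left[p_j+O(\eta^2)+O\!\left(\frac1{\nu b}\right)\right]\pm B.$$

For $\eta$ small and $b$ large, the two error terms in the bracket total at most $\eta/4\le p_j/4$. This proves (22).

*Step 3: the release time.* Since $\nu bt_{j-1}=5\gamma t_j$, (22) reads

$$\tfrac52\gamma p_jt_j\le E_j(T)\le10\gamma p_jt_j.$$

The left inequality of (19), with $E_j\ge0$, gives $\tau_j\le T+20p_jt_j+B$. The right inequality gives $2\gamma\tau_j\ge\frac52\gamma p_jt_j-A-\sqrt{\tau_j}-B$. For $b$ and $t_2$ large, it follows that

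$$p_jt_j\le\tau_j\le25p_jt_j.\tag{23}$$

*Step 4: the lag at time $t_j$.* Let $w=\max\{t_j-\tau_j,0\}$. By (10),

$$-\frac{\varphi_j(t_j)}\delta=\int_0^{t_j-w}v_j+\int_{t_j-w}^{t_j}v_j-\int_0^{t_j}v_{j-1}\pm B.$$

By (17), the first integral is $t_j-w+O(\delta t_j)+O(1)$.

If $w>0$, then $\mathcal U_j=E_j+H(1-\cos\varphi_j)+b\,\mathcal U_{j-1}$ and Lemma 4 i) give

$$\mathcal U_j(\tau_j)\le\sqrt{t_j}+B.\tag{24}$$

By (15), the second integral therefore has modulus at most $\nu w+B\sqrt{t_j}$.

By (13) and (18), the third has modulus at most $CT+\nu t_j/b+B=O(t_j/\lambda)+B$.

Altogether,

$$\left|\frac{G_j}\delta-(\eta^2t_j-w)\right|\le\nu w+C\left(\delta+\frac1\lambda\right)t_j+B\sqrt{t_j}\le\frac{w+\eta^2t_j}4.\tag{25}$$

If $p_j=1$, then $w=0$ by (23), and (25) gives $G_j>0$. If $p_j=\eta$, then $w\ge t_j/2$, and (25) gives $G_j<0$. In view of (20), we must have $G_j=0$.

Hence $\cos\varphi_j(t_j)=1$, and (25) gives

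$$\tfrac35\eta^2t_j\le t_j-\tau_j\le\tfrac53\eta^2t_j.$$

The upper bound proves the first part of (21). For $t_2$ large, the lower bound and (24) allow us to apply Lemma 4 ii) with $\tau=\tau_j$ and $t=t_j$. So level $j$ settles by time $t_j+B\le(1+\eta^2)t_j$. This completes the induction.

*Step 5: conclusion.* At the root, (22) gives $\sup_tE_n\ge c'\lambda^n$, with $c'>0$ independent of $n$. Since $\nu$ was fixed before $b$, we may choose $b$ so that $\lambda\ge b^{1-\varepsilon}$. Then $\lambda^n\ge(N/2)^{1-\varepsilon}$, which proves the bound on $D_{\min}$.

Finally, $|K|\Delta=\nu\delta(b+1)$. The right side of (6) therefore tends to $\bar\kappa$ as $\delta\to0$, and it is below $u_{\max}$ for small $\delta$. ∎

**Corollary 1.** Fix a smooth simple closed curve, $u_{\max}>\bar\kappa$ and $\beta<1$. No bound $\ln(1/D_{\min})\le MN^\beta$ holds for the synchronizing controller of [3] over all its parameters, even on trees. This remains so if $M$ may depend on $\delta$, the gains, $\Delta$ and a lower bound for $D_{\rm init}$.

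*Proof.* Apply Theorem 3 with $\varepsilon<1-\beta$. ∎

**Remark 2.** In both constructions the small margin is reached at a finite time. By continuous dependence, it persists with $c/2$ in place of $c$ for all sufficiently close admissible initial states. The agents of one level therefore need not coincide.

## VI. Conclusion and Further Remarks

The Lyapunov estimate (3) has the best possible exponent of $N$, even for bounded degree and without saturation. On suitable trees, one agent collects barrier energy of order at least $N^{1-\varepsilon}$, while its turn-rate stays within any prescribed limit above the maximum curvature. Coupling below the threshold $W_*$, or a ring topology of bounded range, removes the dependence on $N$.

Several questions remain open. We do not know whether $\varepsilon=0$ is attainable with fixed degree, or whether Theorem 3 holds with all agents starting on the curve. On the circle, the range $|K|(\Delta-2)\le W_*\le|K|\Delta$ is undecided. The examples concern synchronization, and they do not settle the sharpness of the balancing bound on circulant graphs with long links.

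## References

[1] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[2] A. Jain and D. Ghose, "Trajectory-constrained collective circular motion with different phase arrangements," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories and control saturation," arXiv:2110.07248, 2021. Theorem numbers refer to this version.

[4] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories," *Automatica*, vol. 149, 2023.

[5] D. A. Paley, N. E. Leonard, and R. Sepulchre, "Stabilization of symmetric formations to motion around convex loops," *Syst. Control Lett.*, vol. 57, 2008.

[6] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

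[7] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[8] S. Zhang, O. So, K. Garg, and C. Fan, "GCBF+: A neural graph control barrier function framework for distributed safe multi-agent control," arXiv:2401.14554, 2024.

[9] H. Garcia de Marina, Z. Sun, M. Bronz, and G. Hattenberger, "Circular formation control of fixed-wing UAVs with constant speeds," arXiv:1703.07736, 2017.

[10] T. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," arXiv:1212.1573, 2012.

[11] N. Cuneo, J.-P. Eckmann, and C. E. Wayne, "Energy dissipation in Hamiltonian chains of rotators," arXiv:1702.06464, 2017.
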